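# On the Limit Distribution of Metric and Non-Metric $K$-medoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the rate of convergence and the limit distribution of $K$-medoids in $\mathbb R^d$, under nondegeneracy conditions like those used by Pollard for $K$-means. When the distances, or a complete ranking of them, are available, the limit is Gaussian on the line, is a functional of Poisson processes in dimension three or more, and mixes the two in the plane. When only triple comparisons are available, the answer depends on the norm, and we obtain it for every $\ell_p$ norm in every dimension. On the line the rate is $n^{-1/3}$. In the plane it is $\sqrt{\log n/n}$ for $1<p<3$, $\log n/\sqrt n$ for $p=3$, and $n^{-p/(3p-3)}$ for $3<p<\infty$, where the limit is driven by fractional Brownian motions. For $\ell_1$ and $\ell_\infty$, the Poisson transition moves from dimension two to dimension three. We show that these slow rates do occur, and that they are optimal in a local minimax sense.

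## 1 Introduction

$K$-medoids summarizes a sample by $k$ of its own points. Arias-Castro and Jiang (2020) proved that it is consistent, and did the same for two variants that use only comparisons between distances. In this paper, we determine how fast each of the three methods converges and how it fluctuates around its limit.

### 1.1 $K$-means and $K$-medoids

For $K$-means, the consistency theorem of Pollard (1981) was followed by a central limit theorem (Pollard, 1982), which extended work of Hartigan (1978) on the line. The theory of $K$-medoids (Kaufman and Rousseeuw, 1987) has not gone as far. Arias-Castro and Jiang (2020) showed that its optimal value has the same limit as that of $K$-means restricted to the support of the distribution. Jaffe (2022) obtained further consistency results in general spaces. Newling and Fleuret (2017) used quadratic growth of the criterion around the optimum, but for a computational purpose. We know of no limit distribution for medoids in more than one dimension.

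There are two sources of error. The criterion is estimated, as it is for $K$-means. In addition, the candidate centers are sample points, and these are about $n^{-1/d}$ apart. A similar competition between noise and spacing arises for current status data on a grid (Tang et al., 2012).

> *We derive the limit distribution of $K$-medoids for every norm and every dimension. The method agrees with $K$-means at the scale of its own error only when $d=1$. When $d\ge3$, with probability tending to one, it returns exactly the sample points that one would select knowing the population criterion.*

### 1.2 Ordinal $K$-medoids

Medoids can be estimated from comparisons alone; see also Kleindessner and von Luxburg (2017). The two ordinal criteria of Arias-Castro and Jiang (2020) are essentially $U$-processes with indicator kernels. The model result for such criteria is that of Sherman (1993) on rank correlation: averaging smooths the kernel, and the usual $\sqrt n$ theory applies. We follow his use of the Hoeffding decomposition, and for quadruple comparisons the kernel is indeed smoothed.

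For triple comparisons it is not. An observation $y$ counts against the centers at every point that is closer to $y$ than to them. Its influence therefore involves the mass of the Voronoi cell that $y$ would have if it were added as a center. That mass is singular when $y$ passes by a center, and the type of singularity depends on the shape of the unit ball. The resulting limits are related to those for the mode (Chernoff, 1964; Kim and Pollard, 1990) and for the location of a cusp (Prakasa Rao, 1968). Here the whole range of them arises with smooth densities.

> *We derive the limit distribution of ordinal $K$-medoids. Quadruple comparisons give the same rates as distances. Triple comparisons give a different set of rates, which in the plane includes every exponent between $1/3$ and $1/2$.*

The table lists the rates. The letters name the ingredients of the limit: a Gaussian vector (G), Brownian motions (B), fractional Brownian motions (F), and Poisson processes (P).

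| Information | Norm | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|---|
| distances or quadruples | any | $n^{-1/2}$, G | $n^{-1/2}$, G+P | $n^{-1/3}$, P | $n^{-1/d}$, P |
| triples | $\ell_p$, $1<p<3$ | $n^{-1/3}$, B | $\sqrt{\log n/n}$, G | $n^{-1/3}$, P | $n^{-1/d}$, P |
| triples | $\ell_3$ | $n^{-1/3}$, B | $\log n/\sqrt n$, G | $n^{-1/3}$, P | $n^{-1/d}$, P |
| triples | $\ell_p$, $3<p<\infty$ | $n^{-1/3}$, B | $n^{-p/(3p-3)}$, F | $n^{-1/3}$, P | $n^{-1/d}$, P |
| triples | $\ell_1$, $\ell_\infty$ | $n^{-1/3}$, B | $n^{-1/3}$, B | $n^{-1/3}$, B+P | $n^{-1/d}$, P |

### 1.3 Setting and Content

We work in $\mathbb R^d$ with a norm $\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm. The sample $x_1,\dots,x_n$ is iid from a distribution $Q$ with a continuous, compactly supported density $f$. The empirical distribution is $Q_n$, and $Qg:=\int g\,dQ$. The number of clusters $k$ is fixed. For $A=(a_1,\dots,a_k)\in\mathbb R^{dk}$, let
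$$\|A\|:=\max_j\|a_j\|,\qquad \mathsf d(x,A):=\min_j\|x-a_j\|,$$
so that $\mathsf d(x,\cdot)$ is $1$-Lipschitz. Also let
$$G^x(t):=Q\{y:\|x-y\|\le t\},\qquad G(t):=\int G^x(t)\,dQ(x).$$
Since $f$ is bounded, these functions are Lipschitz on bounded intervals, uniformly in $x$.

Each version of $K$-medoids has an empirical criterion $T_n$ and a continuous population criterion $T$. We make the following assumptions throughout on the criterion under study.

- **(P1)** Up to order, $T$ has a unique minimizer $A^*$ over $\operatorname{supp}(Q)^k$. Its entries are distinct, and $f(a_j^*)>0$ for all $j$.
- **(P2)** $T(A^*+u)=T(A^*)+\frac12u^\top Hu+o(\|u\|^2)$ with $H$ positive definite.
- **(P3)** $Q$-almost every point has a single nearest entry in $A^*$.

We denote by $A_n$ any minimizer of $T_n$ over tuples of $k$ distinct sample points, ordered so as to be closest to $A^*$.

A fractional Brownian motion of index $\nu\in(0,1]$ is a continuous centered Gaussian process on $\mathbb R$ with $\mathbb B(0)=0$ and $\operatorname{Var}(\mathbb B(s)-\mathbb B(t))=|s-t|^{2\nu}$. Index $1/2$ gives Brownian motion, and index $1$ gives a random linear function. By a *noise process* we mean a finite sum $W(u)$ of independent terms $\sigma\mathbb B(\langle w,u\rangle)$, $u\in\mathbb R^{dk}$. This includes $W=0$ and all centered Gaussian linear forms.

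Let $\Pi:=\Pi_1\times\dots\times\Pi_k$, where $\Pi_j$ is a Poisson process on $\mathbb R^d$ with intensity $f(a_j^*)$. These processes are independent of each other and of $W$. All our limits have the form
$$U(W,\mathcal C):=\operatorname*{arg\,min}_{u\in\mathcal C}\Big\{\tfrac12u^\top Hu+W(u)\Big\},\qquad \mathcal C=\mathbb R^{dk}\ \text{ or }\ \mathcal C=\Pi .$$
Convergence in distribution is written $\Rightarrow$, with the measurability conventions of van der Vaart (1998). Constants $c,C>0$ may depend on $Q$, $k$, the norm, the loss, and a bound on the local parameters $u,v$.

Section 2 treats metric $K$-medoids by means of a general lemma. Section 3 applies that lemma to the two ordinal criteria, and contains most of the work. Section 4 gives consequences and a lower bound.

**Remark 1.** If the norm is strictly convex and $a\ne b$, each ray from $a$ meets the bisector $\{x:\|x-a\|=\|x-b\|\}$ at most once. Indeed, two such points $x$ and $x'$, with $x'$ the farther one, would satisfy $\|x'-b\|=\|x'-x\|+\|x-b\|$, which forces $x-b=x-a$. Bisectors are then null sets, and (P3) is automatic.

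## 2 Limit Distribution of $K$-Medoids

Let $\phi$ be a non-decreasing loss that is Lipschitz on bounded intervals. Metric $K$-medoids corresponds to
$$\psi_A(x):=\phi(\mathsf d(x,A)),\qquad T_n(A):=Q_n\psi_A,\qquad T(A):=Q\psi_A .$$

**Theorem 1.** *For $Q$-almost every $x$, the map $A\mapsto\psi_A(x)$ has a gradient $\dot\psi(x)$ at $A^*$. Let $Z$ be centered Gaussian with covariance $\operatorname{Cov}_Q(\dot\psi)$. Then*
$$
\begin{aligned}
\sqrt n\,(A_n-A^*)&\Rightarrow -H^{-1}Z &&\text{if } d=1,\\
\sqrt n\,(A_n-A^*)&\Rightarrow U(\langle Z,\cdot\rangle,\Pi) &&\text{if } d=2,\\
n^{1/d}(A_n-A^*)&\Rightarrow U(0,\Pi) &&\text{if } d\ge3 .
\end{aligned}
$$

**Remark 2.** In the metric defined by $H$, the limit for $d=2$ is the point of $\Pi$ nearest to $-H^{-1}Z$, and the limit for $d\ge3$ is the point of $\Pi$ nearest to the origin. For $k=1$ and $d\ge3$, this gives
$$\mathbb P(U^\top HU>t^2)=\exp\big(-f(a^*)\,v_d\,t^d/\sqrt{\det H}\big),$$
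where $v_d$ is the volume of the Euclidean unit ball.

*Proof.* A norm is differentiable almost everywhere. By (P3), $\mathsf d(x,\cdot)$ is therefore differentiable at $A^*$ for $Q$-almost every $x$. If $X\sim Q$, then $\mathsf d(X,A^*)$ has an absolutely continuous law, so any fixed locally Lipschitz function is almost surely differentiable at that value. This proves the first claim.

We apply Lemma 1 below with $\delta_n=n^{-1/\max(2,d)}$, $\omega(\eta)=\eta$ and $\Omega_{B,\eta}=C\eta$. In condition (a), the remainder is zero, and $\sup|T_n-T|=O_P(n^{-1/2})$ because $\psi_A$ is uniformly Lipschitz in a bounded parameter. Condition (b) is immediate.

For (c), if $d\le2$ then $g_{n,u}\to\langle\dot\psi,u\rangle$ boundedly and almost everywhere, so $W=\langle Z,\cdot\rangle$. If $d\ge3$ then $|g_{n,u}|\le C/(\sqrt n\delta_n)\to0$, so $W=0$. ∎

### 2.1 Selection Lemma

Let $\varepsilon_n:=n^{-1/(7d)}$. Given functions $\psi_A$ and a scale $\delta_n$, define
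$$R_n(A):=(T_n-T)(A)-(T_n-T)(A^*)-(Q_n-Q)(\psi_A-\psi_{A^*}),$$
$$g_{n,u}:=\frac{\psi_{A^*+\delta_nu}-\psi_{A^*}}{\sqrt n\,\delta_n^2}.$$

**Lemma 1.** *Suppose that $\delta_n\le n^{-1/(3d)}$ for large $n$, and that either $n\delta_n^d=1$ or $n\delta_n^d\to\infty$. Let $\omega(\eta)=\eta^\alpha\log^b(1/\eta)$, with $\frac12\le\alpha\le1$ and $b\ge0$, satisfy $\omega(\delta_n)=O(\sqrt n\delta_n^2)$. Assume the following.*

- *(a) $|T_n-T|=O_P(n^{-1/3})$ uniformly on $\operatorname{supp}(Q)^k$, and $R_n(A)=o_P(\delta_n^2)$ uniformly over $\|A-A^*\|\le\varepsilon_n$.*
- *(b) For $B$ near $A^*$ and $\eta$ small, there is a measurable $\Omega_{B,\eta}$ on $\operatorname{supp}(Q)$ that dominates $|\psi_A-\psi_B|$ whenever $\|A-B\|\le\eta$, with $Q\Omega_{B,\eta}^2\le C\omega(\eta)^2$. Moreover, $\sup\Omega_{A^*,M\delta_n}=o(n\delta_n^2)$ for each $M$.*
- *(c) $\operatorname{Cov}_Q(g_{n,u},g_{n,v})\to\mathbb E[W(u)W(v)]$ for all $u,v$, where $W$ is a noise process.*

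*Then $(A_n-A^*)/\delta_n\Rightarrow U(W,\mathcal C)$, where $\mathcal C=\Pi$ if $n\delta_n^d=1$ and $\mathcal C=\mathbb R^{dk}$ otherwise.*

*Proof.* **Step 1: entropy.** For $s\le1$, the ball $\{\|A-A^*\|\le\eta\}$ is covered by $(C/s)^{dk}$ balls of radius $s\eta$, and $\omega(s\eta)\le Cs^{1/3}\omega(\eta)$. By (b), the functions $\psi_A-\psi_{A^*}$ indexed by this ball are covered by $(C/\epsilon)^{3dk}$ brackets of $L^2(Q)$ size $\epsilon\,\omega(\eta)$.

The expected supremum of an empirical process is at most a constant times its bracketing integral, taken up to the norm of the envelope (van der Vaart, 1998, Cor 19.35). Hence
$$\mathbb E\sup_{\|A-A^*\|\le\eta}|(Q_n-Q)(\psi_A-\psi_{A^*})|\le C\omega(\eta)/\sqrt n.\tag{1}$$

**Step 2: rate.** By (P1), (P2) and compactness,
$$T(A)-T(A^*)\ge c\|A-A^*\|^2$$
for every $A\in\operatorname{supp}(Q)^k$ ordered so as to be closest to $A^*$. Let $B_n$ consist of the sample points nearest to the $a_j^*$. Then $\|B_n-A^*\|=O_P(n^{-1/d})$, and the entries of $B_n$ are distinct with probability tending to one.

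By (a), $T(A_n)\le T(B_n)+O_P(n^{-1/3})$. So $\|A_n-A^*\|\le\varepsilon_n$ with probability tending to one. By (a), (P2) and (1),
$$T_n(A_n)-T_n(A^*)\le T_n(B_n)-T_n(A^*)=O_P(\delta_n^2).\tag{2}$$

Consider the event that some $A$ with $M\delta_n\le\|A-A^*\|\le\varepsilon_n$ satisfies
$$|(Q_n-Q)(\psi_A-\psi_{A^*})|>\tfrac c2\|A-A^*\|^2 .$$
Apply (1) and Markov's inequality on dyadic shells, and use $\omega(t\eta)\le t\,\omega(\eta)$ for $t\ge1$. The probability of this event is at most
$$\sum_{l\ge0:\ 2^lM\delta_n\le\varepsilon_n}\frac{C\,\omega(2^{l+1}M\delta_n)}{\sqrt n\,(2^lM\delta_n)^2}\le\frac CM .$$
Outside the event, every such $A$ has $T_n(A)-T_n(A^*)\ge(cM^2/2-o_P(1))\delta_n^2$. Comparing with (2) gives $A_n-A^*=O_P(\delta_n)$.

**Step 3: local limit.** Let $W_n(u):=\sqrt n(Q_n-Q)g_{n,u}$. By (a) and (P2), uniformly on bounded sets,
$$\delta_n^{-2}\big[T_n(A^*+\delta_nu)-T_n(A^*)\big]=\tfrac12u^\top Hu+W_n(u)+o_P(1).\tag{3}$$
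By (b) and Step 1, the classes $\{g_{n,u}:\|u\|\le M\}$ have three properties. Their envelopes are bounded in $L^2(Q)$ and are uniformly $o(\sqrt n)$. Their bracketing numbers are polynomial, uniformly in $n$. Finally,
$$Q(g_{n,u}-g_{n,v})^2\le C\|u-v\|^{2/3}.\tag{4}$$
Together with (c), these properties give the hypotheses of the central limit theorem for classes that change with $n$ (van der Vaart, 1998, Th 19.28). Thus $W_n\Rightarrow W$ uniformly on bounded sets.

Let $\Pi_{n,j}:=\{(x_i-a_j^*)/\delta_n:i\le n\}$. If $n\delta_n^d\to\infty$, each fixed ball meets $\Pi_{n,j}$ with probability tending to one, so these sets become dense.

Suppose instead that $n\delta_n^d=1$. Let $g$ be a fixed linear combination of the centered functions $g_{n,u}-Qg_{n,u}$, with limiting variance $s^2$. Let $\theta(x):=\sum_j\theta_j((x-a_j^*)/\delta_n)$, where the $\theta_j\ge0$ are continuous with compact support. Since $g/\sqrt n\to0$ uniformly,
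$$
Qe^{ig/\sqrt n-\theta}=Qe^{ig/\sqrt n}-Q\big[e^{ig/\sqrt n}(1-e^{-\theta})\big]
=1-\frac{s^2}{2n}-\frac1n\sum_jf(a_j^*)\int(1-e^{-\theta_j})+o(1/n).
$$
Taking $n$-th powers shows that $(W_n,\Pi_{n,1},\dots,\Pi_{n,k})$ converges jointly to $(W,\Pi_1,\dots,\Pi_k)$, with independent components.

**Step 4: minimizers.** Almost surely $W(u)=o(\|u\|^2)$ at infinity, so the limiting criterion attains its minimum on $\mathcal C$. We check that the minimizer is unique.

Suppose $\mathcal C=\Pi$. The values $u^\top Hu$, $u\in\Pi$, are almost surely distinct, because the difference of two of them is a nonzero polynomial in the Poisson points. Given $\Pi$, the difference of two values of the criterion is thus a possibly degenerate Gaussian variable with nonzero mean. It is almost surely nonzero.

Suppose $\mathcal C=\mathbb R^{dk}$. Let $N$ be the common kernel of the linear forms that appear in $W$ with a nonzero coefficient. Since $W$ is invariant under translation by $N$, every minimizer lies in the $H$-orthogonal complement of $N$. On that subspace all increments of $W$ have positive variance. A continuous Gaussian process with this property almost surely has at most one minimizer (Kim and Pollard, 1990, Lem 2.6).

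Now pass to a subsequence along which the tight sequence $(A_n-A^*)/\delta_n$ converges jointly with the objects of Step 3, and use an almost sure representation. Its limit belongs to $\mathcal C$. Every point of $\mathcal C$ is a limit of rescaled sample tuples, and the convergence in (3) is locally uniform. So the limit minimizes the limiting criterion over $\mathcal C$, and equals $U(W,\mathcal C)$. ∎

## 3 Limit Distribution of Ordinal $K$-Medoids

We now take up the two criteria of Arias-Castro and Jiang (2020). As in their proofs, the rank of a distance is the number of reference distances that do not exceed it. In both cases, $\psi_A$ will be the linear term of the Hoeffding decomposition.

### 3.1 Quadruple Comparisons

Here each distance is ranked among all pairwise distances:
$$T_n(A):=\frac1n\sum_i\binom n2^{-1}\sum_{l<m}1\{\|x_l-x_m\|\le\mathsf d(x_i,A)\},\qquad T(A):=\int G(\mathsf d(x,A))\,dQ(x).$$
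The linear term is
$$\psi_A(y):=G(\mathsf d(y,A))+2\int G^y(\mathsf d(x,A))\,dQ(x).\tag{5}$$

**Theorem 2.** *For $K$-medoids based on quadruple comparisons, the conclusions of Theorem 1 hold with $\psi_A$ given by (5).*

*Proof.* The function (5) is Lipschitz in $A$, uniformly in $y$. The differentiability argument for Theorem 1 applies to $G$ and to each $G^y$, and dominated convergence handles the integral. Conditions (b) and (c) of Lemma 1 follow as before. Condition (a) is supplied by Lemma 2 below, since $\delta_n^2\ge1/n$. ∎

### 3.2 Triple Comparisons

Here each point ranks its own distances to the other points:
$$T_n(A):=\frac1{n(n-1)}\sum_{i\ne l}1\{\|x_i-x_l\|\le\mathsf d(x_i,A)\},\qquad T(A):=\int G^x(\mathsf d(x,A))\,dQ(x).$$
The linear term is
$$\psi_A(y):=G^y(\mathsf d(y,A))+h_A(y),\qquad h_A(y):=Q\{x:\|x-y\|\le\mathsf d(x,A)\}.\tag{6}$$
The function $h_A$ is the Voronoi mass described in the introduction.

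For $\|A-B\|\le\eta$, we have
$$|h_A(y)-h_B(y)|\le\Lambda_{B,\eta}(y):=Q\big\{x:\big|\|x-y\|-\mathsf d(x,B)\big|\le\eta\big\}.$$
Integrating first in $y$, and using that $G^x$ is Lipschitz, we get
$$Q\Lambda_{B,\eta}^2\le Q\Lambda_{B,\eta}\le C\eta.\tag{7}$$

The limits depend on how asymmetric each cluster is about its center. Let $V_j$ be the Voronoi cell of $a_j^*$ in $A^*$, and let $f_j:=f1_{V_j}$.

A polyhedral norm can be written $\|x\|=\max_{w\in F}\langle w,x\rangle$, with one $w$ for each facet of the unit ball. This covers $\ell_1$, $\ell_\infty$, and every norm on the line. Define
$$C_w:=\{x:\|x\|=\langle w,x\rangle\},\qquad P_{j,w}:=\{y:\langle w,y-a_j^*\rangle=0\},$$
$$q_{j,w}(y):=Q\{x\in V_j:\ a_j^*-x\in C_w,\ y-x\in C_w\},$$
and
$$\sigma_{j,w}^2:=\frac1{|w|}\int_{P_{j,w}}(q_{j,w}-q_{j,-w})^2f.\tag{8}$$
The integral is with respect to surface measure. When $d=1$, it is evaluation at $a_j^*$.

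For the $\ell_p$ norm in the plane, $1<p<\infty$, let $e_1,e_2$ be the coordinate vectors and define
$$\gamma:=\frac1{p-1},\qquad t^{\langle q\rangle}:=\operatorname{sign}(t)|t|^q,\qquad \kappa_j(v):=\int_{\mathbb R}s\,f_j(a_j^*+sv)\,ds\quad(v\ne0).$$

**Theorem 3.** *Consider $K$-medoids based on triple comparisons.*

*(i) Suppose that $d\ge4$, or that $d=3$ and the norm is strictly convex. With $\delta_n=n^{-1/d}$,*
$$(A_n-A^*)/\delta_n\Rightarrow U(0,\Pi).$$

*(ii) Suppose that $d\le3$, that the norm is polyhedral, and that $\langle w,a_j^*-a_l^*\rangle\ne0$ for all $w\in F$ and $j\ne l$. Let $\delta_n=n^{-1/3}$ and*
$$W(u)=\sum_j\sum_{\pm w}\sigma_{j,w}\,\mathbb B_{j,w}(\langle w,u_j\rangle),$$
*with one independent Brownian motion for each $j$ and each pair of opposite facets. Then $(A_n-A^*)/\delta_n$ converges in distribution to $U(W,\mathbb R^{dk})$ if $d\le2$, and to $U(W,\Pi)$ if $d=3$.*

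*(iii) Suppose that $d=2$ and that the norm is $\ell_p$ with $1<p<\infty$. Then $(A_n-A^*)/\delta_n\Rightarrow U(W,\mathbb R^{2k})$, where*
$$\delta_n=\begin{cases}\sqrt{\log n/n},&p<3,\\ \log n/\sqrt n,&p=3,\\ n^{-p/(3p-3)},&p>3.\end{cases}$$
*For $p<3$, $W(u)=\sum_j\langle Z_j,u_j\rangle$, where the $Z_j$ are independent centered Gaussian vectors with covariances*
$$\Sigma_j=f(a_j^*)\,\gamma^2\int_{\mathbb R}|\tau|^{2\gamma-2}\,\kappa_j(-\tau^{\langle\gamma\rangle},1)^2\begin{pmatrix}\tau^2&-\tau\\-\tau&1\end{pmatrix}d\tau .\tag{9}$$
*For $p\ge3$,*
$$W(u)=\sum_j\sum_{i=1}^2\sigma_{j,i}\,\mathbb B_{j,i}(u_{ji}),$$
*with independent fractional Brownian motions of index $(p+3)/(2p)$. Here $\sigma_{j,i}^2=f(a_j^*)\kappa_j(e_i)^2/12$ if $p=3$, and $\sigma_{j,i}^2$ is given by (17) if $p>3$.*

**Remark 3.** If $W\not\equiv0$, the limiting criterion is negative somewhere with positive probability. The limit is then not concentrated at the origin, and the rate is exact.

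In (ii), $W\not\equiv0$ as soon as two opposite cones $a_j^*\pm C_w$ contain different amounts of the mass of $V_j$. On the line, this says that some center is not a median of its cluster. In (iii), it is enough that some $\kappa_j(e_i)\ne0$. Section 3.6 shows that such asymmetry is compatible with (P1)–(P3). For $k=d=1$, the limit in (ii) is a multiple of Chernoff's distribution.

*Proof.* We check the conditions of Lemma 1. In every case $n\delta_n^2\to\infty$. Condition (a) thus follows from Lemma 2. Since $0\le\psi_A\le2$, we may truncate $\Omega_{B,\eta}$ at $2$, which gives the last part of (b).

The first term in (6) is Lipschitz in $A$. It contributes $C\eta$ to $\Omega_{B,\eta}$ and $O(1/(\sqrt n\delta_n))=o(1)$ to $g_{n,u}$. Also $Qh_A=T(A)$ is Lipschitz, so centering does not affect the limit in (c). It remains to bound the oscillation of $h_A$, and to find the limit of
$$\frac{Q(\Delta_u\Delta_v)}{n\delta^4},\qquad\text{where }\ \Delta_u:=h_{A^*+\delta u}-h_{A^*}\ \text{ and }\ \delta=\delta_n.\tag{10}$$

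For (iii), both tasks are carried out in Lemma 4. For (i) and (ii), the bound (7) gives (b) with $\omega(\eta)=\sqrt\eta$, and $\omega(\delta_n)\le\sqrt n\delta_n^2$ because $n\delta_n^3\ge1$. For (ii), the limit of (10) is found in Lemma 3. If $d\ge4$, then (10) is $O(1/(n\delta_n^3))\to0$.

Finally, let $d=3$ and let the norm be strictly convex. It is enough to show that $Q\Lambda_{A^*,\eta}^2=o(\eta)$. Fix $r>0$. The functions $\Lambda_{A^*,\eta}$ are upper semicontinuous, and by Remark 1 they decrease to zero off $A^*$ as $\eta\downarrow0$. By Dini's theorem, the convergence is uniform on $\{y\in\operatorname{supp}(Q):\mathsf d(y,A^*)\ge r\}$. With (7), this set contributes $o(\eta)$.

The part of a convex surface inside a ball of radius $r$ has area at most $Cr^2$. Integrating first in $y$, we see that $\{\mathsf d(y,A^*)<r\}$ contributes at most $Cr^2\eta$. Letting $r\to0$ completes the proof. ∎

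### 3.3 Linearization Lemma

We use a fine grid rather than Vapnik–Chervonenkis theory, so that the argument applies to every norm.

**Lemma 2.** *For both ordinal criteria, $|T_n-T|=O_P(n^{-1/3})$ uniformly on bounded sets. Uniformly over $\|A-A^*\|\le\varepsilon_n$, the remainder $R_n(A)$ is $o_P(1/n)$ for quadruple comparisons and $O_P(1/n)$ for triple comparisons.*

*Proof.* Let $\eta:=n^{-5}$. Take an $\eta$-net of the set of tuples in question that contains $A^*$ and has at most $Cn^{5dk}$ elements.

*On the net.* The triple criterion, written $T_n'$ in this paragraph, is a $U$-statistic of order two. The quadruple criterion equals $S_n+\frac2n(T_n'-S_n)$, where $S_n$ is the $U$-statistic of order three with kernel $1\{\|y-y'\|\le\mathsf d(x,A)\}$.

By the inequality of Hoeffding (1963), each of $S_n(A)$ and $T_n'(A)$ is within $n^{-1/3}$ of its mean, except with probability $2\exp(-cn^{1/3})$. A union bound gives the first claim on the net. Since the means are Lipschitz in $A$, it also shows that $\frac2n(T_n'-S_n)$ varies by $o_P(1/n)$ over the net points within $\varepsilon_n$ of $A^*$.

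Apply the Hoeffding decomposition to $S_n(A)-S_n(A^*)$ or to $T_n'(A)-T_n'(A^*)$. The linear term is $(Q_n-Q)(\psi_A-\psi_{A^*})$. The higher terms are completely degenerate $U$-statistics of order $m\in\{2,3\}$. Their kernels are bounded and, since $G^x$ is Lipschitz, have second moment at most $s^2:=C\varepsilon_n$. For such a statistic $D_n$, Arcones and Giné (1993, Prop 2.3) prove that
$$\mathbb P\big(n^{m/2}|D_n|>t\big)\le C\exp\Big(-\frac{c\,t^{2/m}}{s^{2/m}+(t^{1/m}n^{-1/2})^{2/(m+1)}}\Big).$$
With $t=1/\log n$, the right side is smaller than any negative power of $n$. Hence $R_n=o_P(1/n)$ uniformly on the net.

*Off the net.* Given two different pairs of indices, one of them contains an index that is absent from the other. Conditioning on all the other points shows that the two distances are within $\eta$ of each other with probability at most $C\eta$. So with probability at least $1-Cn^4\eta\to1$, all pairwise distances are more than $\eta$ apart.

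On that event, moving $A$ by at most $\eta$ changes each rank by at most one. Thus $T_n$ changes by $O(1/n^2)$ for quadruples and by $O(1/n)$ for triples. The function $T$ changes by $O(\eta)$, and so does the linear term for quadruples.

For triples, the linear term changes by at most $Q_n\Lambda_{B,\eta}+C\eta$ around a net point $B$. The sum $nQ_n\Lambda_{B,\eta}$ has independent terms in $[0,1]$, and its mean is at most $Cn^{-4}$ by (7). By the Chernoff bound, it exceeds $2dk$ with probability at most $Cn^{-8dk}$. A union bound over the net finishes the proof. ∎

### 3.4 Polyhedral Lemma

**Lemma 3.** *In the setting of Theorem 3(ii), $\delta^{-1}Q(\Delta_u\Delta_v)\to\mathbb E[W(u)W(v)]$ as $\delta\to0$.*

This is the limit of (10), because $n\delta_n^4=\delta_n$.

*Proof.* Let
$$\chi_u(x,y):=1\{\|x-y\|\le\mathsf d(x,A^*+\delta u)\}-1\{\|x-y\|\le\mathsf d(x,A^*)\}.$$
Then
$$\delta^{-1}Q(\Delta_u\Delta_v)=\iint\Big[\delta^{-1}\!\int\chi_u(x,y)\chi_v(x',y)f(y)\,dy\Big]dQ(x)\,dQ(x').\tag{11}$$
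The bracket is bounded, since $\chi_u(x,\cdot)$ is supported on a shell of width $O(\delta)$. It is therefore enough to find its limit for almost every $(x,x')$.

For almost every $x$ there are a unique $j$ with $x\in V_j$ and a unique $w$ with $a_j^*-x\in C_w$. For small $\delta$,
$$\mathsf d(x,A^*+\delta u)=\langle w,a_j^*-x\rangle+\delta\langle w,u_j\rangle .$$
Consider the sphere of radius $\mathsf d(x,A^*)$ about $x$. Its facet $\Phi_x$ with normal $w$ lies in the fixed hyperplane $P_{j,w}$. Its facet with normal $\tilde w\ne w$ lies in
$$\{y:\langle\tilde w,y\rangle=\langle\tilde w-w,x\rangle+\langle w,a_j^*\rangle\},$$
whose position is a nonconstant affine function of $x$. So, for almost every $(x,x')$, the only facets of the two spheres that can be coplanar are $\Phi_x$ and $\Phi_{x'}$. By the assumption on the centers, these are coplanar exactly when $x'$ has the same index $j$ and has normal $\pm w$.

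Up to volume $O(\delta^2)$, each shell is a union of thin slabs over the facets. Slabs over facets that are not coplanar overlap in volume $O(\delta^2)$. On the slab over $\Phi_x$, with $t:=\langle w,y-a_j^*\rangle/\delta$,
$$\chi_u(x,y)=1\{t\le\langle w,u_j\rangle\}-1\{t\le0\}.$$
If the normal is $-w$, the same expression holds almost everywhere with the opposite sign. For Brownian motion $\mathbb B$,
$$\int(1\{t\le\alpha\}-1\{t\le0\})(1\{t\le\alpha'\}-1\{t\le0\})\,dt=\mathbb E[\mathbb B(\alpha)\mathbb B(\alpha')].$$
Hence, in the coplanar case, the bracket in (11) tends to
$$\pm\,\mathbb E\big[\mathbb B(\langle w,u_j\rangle)\,\mathbb B(\langle w,v_j\rangle)\big]\,\frac1{|w|}\int_{\Phi_x\cap\Phi_{x'}}f ,$$
and otherwise it tends to zero. For $y\in P_{j,w}$, the points $x$ with index $j$, normal $w$ and $y\in\Phi_x$ have mass $q_{j,w}(y)$. Integrating over $x$ and $x'$ produces the coefficient (8). ∎

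### 3.5 Planar Lemma

**Lemma 4.** *In the setting of Theorem 3(iii), the functions $h_A$ satisfy the $L^2$ bound in condition (b) of Lemma 1 with*
$$\omega(\eta)^2=\begin{cases}\eta^2\log(1/\eta),&p<3,\\ \eta^2\log^2(1/\eta),&p=3,\\ \eta^{1+3/p},&p>3.\end{cases}$$
*Moreover, (10) converges to $\mathbb E[W(u)W(v)]$.*

In each case, $\omega(\delta_n)$ is of the same order as $\sqrt n\delta_n^2$.

*Proof.* All points below range over a fixed bounded set. In Steps 1 and 2, subscripts on $a$, $x$, $y$ and $z$ denote coordinates.

**Step 1: the bisector.** Let $\xi$ be the inverse of the odd function $\lambda\mapsto|\lambda+\frac12|^p-|\lambda-\frac12|^p$. The derivative of that function is continuous, positive, and asymptotic to $p(p-1)|\lambda|^{p-2}$. So $\xi$ is $C^1$, and $\xi'(t)$ is of exact order $(1+|t|)^{\gamma-1}$. As $|t|\to\infty$,
$$\xi(t)\sim(t/p)^{\langle\gamma\rangle},\qquad t\xi'(t)\sim\gamma\,\xi(t).\tag{12}$$

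Let $z:=y-a$, with $r:=|z_1|>0$. Fix the height $x_2$, and put
$$s:=x_2-a_2,\qquad t:=\frac{|s|^p-|s-z_2|^p}{r^p}.$$
With $\lambda:=(x_1-\frac{a_1+y_1}2)/z_1$, the inequality $\|x-y\|\le\|x-a\|$ reads $\lambda\ge-\xi(t)$. So the $x_1$ that satisfy it form a half-line, which points in the direction of $z_1$ and has endpoint
$$m(a):=\tfrac12(a_1+y_1)-z_1\,\xi(t).$$
For fixed $y$ and $x_2$,
$$\frac{\partial m}{\partial a_1}=\tfrac12+\xi(t)-p\,t\xi'(t),\qquad \frac{\partial m}{\partial a_2}=p\,z_1r^{-p}s^{\langle p-1\rangle}\xi'(t).\tag{13}$$

**Step 2: oscillation.** Let $\beta:=\max(1-\gamma,0)<1$. On any cone $|z_2|\le Mr$, we claim that
$$\Big|\frac{\partial m}{\partial a_1}\Big|\le\frac Cr,\qquad\Big|\frac{\partial m}{\partial a_2}\Big|\le\frac Cr\Big(r^{p-1}+\frac{|z_2|}r\Big)^{-\beta},$$
with $C$ depending on $M$. Indeed, $1+|t|\le Cr^{1-p}$. This gives the first bound, and also the second when $p\le2$.

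Let $p>2$. If $|s|\le2|z_2|$, then $\partial m/\partial a_2$ is bounded. Otherwise $1+|t|\ge c|s|^{p-1}(1+|z_2|/r^p)$, and so
$$|\partial m/\partial a_2|\le Cr^{1-p}(1+|z_2|/r^p)^{-\beta}.$$
This is the claimed bound, because $(p-1)\beta=p-2$.

Now move $a$ by at most $\eta\le r/2$, first in the second coordinate and then in the first. Since $\beta<1$, integrating the two bounds shows that $m$ changes by at most $CE_\eta(z)$, uniformly in $x_2$, where
$$E_\eta(z):=\frac\eta r\Big(r^{p-1}+\frac{|z_2|+\eta}r\Big)^{-\beta}.\tag{14}$$

Define $\bar E_\eta(z):=1$ if $\|z\|_\infty\le2\eta$. Otherwise, let $\bar E_\eta(z)$ equal $E_\eta(z)$ on the horizontal cone $|z_2|\le|z_1|$, and $E_\eta(z_2,z_1)$ on the vertical cone. Since $h_A(y)$ is the mass of the intersection over $j$ of the sets $\{x:\|x-y\|\le\|x-a_j\|\}$, we obtain
$$\sup_{\|A-B\|\le\eta}|h_A(y)-h_B(y)|\le C\sum_j\bar E_\eta(y-b_j),\tag{15}$$
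where $b_1,\dots,b_k$ are the entries of $B$. Substituting $|z_2|=r\tau$, the integral of $\bar E_\eta^2$ over a bounded set is at most
$$C\eta^2+C\eta^2\int_\eta^C\!\int_0^1\big(\tau+r^{p-1}+\eta/r\big)^{-2\beta}\,d\tau\,\frac{dr}r .$$

If $p<3$, then $2\beta<1$ and the inner integral is bounded. If $p=3$, it is at most $C\log(1/\eta)$. If $p>3$, it is at most $C(r^{p-1}+\eta/r)^{-(p-3)/(p-1)}$, and splitting the outer integral at $r=\eta^{1/p}$ gives $C\eta^{-(p-3)/p}$. This proves the first assertion.

**Step 3: localization.** By (15), $\Delta_u(y)=O(\delta)$ when $y$ is outside a fixed neighborhood of the centers. Near $a_j^*$, moving the other centers also changes $h$ by $O(\delta)$. The region within $C\delta$ of the centers contributes $O(\delta^2)$ to $Q\Delta_u^2$. All of these terms are negligible, since $\delta=o(\omega(\delta))$.

For $y=a_j^*+z$ with $r=|z_1|\ge C\delta$, Step 1 gives
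$$\Delta_u(y)=-\operatorname{sign}(z_1)\int\!\!\int_{m(a_j^*)}^{m(a_j^*+\delta u_j)}f(x)\,1\{\|x-y\|\le\|x-a_l^*\|\ \ \forall l\ne j\}\,dx_1\,dx_2+O(\delta).$$
As $z\to0$, the integrand tends to $f_j$ locally uniformly off the bisectors between $a_j^*$ and the other centers. By Remark 1, each line through $a_j^*$ meets these bisectors in finitely many points. Since (14) is uniform in $x_2$, dominated convergence lets us compute the limits below at a fixed height $s\ne0$.

Suppose that $z\to0$, that $\delta/|z_2|\to0$, that $|z_2|/r^p\to\infty$, and that $\tau:=z_2/z_1\to\tau_0\in\mathbb R$. We require $\tau_0\ne0$ unless $p=3$. Then $|t|\to\infty$, and (12) gives $z_1\xi(t)\sim s\,\tau^{\langle\gamma\rangle}$. By (13), along the segment from $a_j^*$ to $a_j^*+\delta u_j$,
$$\nabla m=\frac{\gamma s|\tau|^{\gamma-1}}{z_1}\big[(-\tau_0,1)+o(1)\big].$$
The point $(m,x_2)$ tends to $a_j^*+s(-\tau_0^{\langle\gamma\rangle},1)$. Therefore
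$$\Delta_u(y)=-\frac\delta r\,\gamma|\tau|^{\gamma-1}\Big[\kappa_j(-\tau_0^{\langle\gamma\rangle},1)\,(u_{j2}-\tau_0u_{j1})+o(1)\Big].\tag{16}$$
Write $L:=\log(1/\delta)$. For $p\le3$, we have $L\sim\frac12\log n$.

**Step 4: the case $p<3$.** Describe $z$ by its direction and by $\|z\|_\infty=\delta^\alpha$, $0<\alpha<1$. By (15), $\|z\|_\infty^2\,\delta^{-2}|\Delta_u\Delta_v|$ is bounded by a function of the direction alone, which is integrable because $2\beta<1$. For each $\alpha$ and each direction off the axes, (16) applies.

The leading term of $\delta^{-2}\Delta_u\Delta_v$ is homogeneous of degree $-2$ in $z$. Its radial integral contributes a factor $L$, and its angular integral can be computed on the two lines $z_1=\pm1$. Dominated convergence gives
$$\frac{Q(\Delta_u\Delta_v)}{\delta^2L}\to2\sum_ju_j^\top\Sigma_jv_j,$$
with $\Sigma_j$ as in (9). Since $n\delta^4=\delta^2\log n$, this is the claim.

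**Step 5: the case $p=3$.** On the horizontal cone, put $r=\delta^\alpha$ and $|\tau|=\delta^{\alpha'}$, with $0<\alpha<1$ and $\alpha'>0$. For each of the four choices of signs, $dz=r^2|\tau|L^2\,d\alpha\,d\alpha'$. By (15),
$$\frac{r^2|\tau|}{\delta^2}\,|\Delta_u\Delta_v|\le\frac{C|\tau|}{|\tau|+r^2+\delta/r}\le C\min(1,e^{1-\alpha'}).$$
The middle expression tends to zero if $\alpha'>\min(2\alpha,1-\alpha)$. If $\alpha'<\min(2\alpha,1-\alpha)$, then (16) applies with $\tau_0=0$, and
$$\frac{r^2|\tau|}{\delta^2}\,\Delta_u\Delta_v\to\tfrac14\kappa_j(e_2)^2u_{j2}v_{j2}.$$
This second region is a triangle of area $1/3$. So the horizontal cone at $a_j^*$ contributes
$$\delta^2L^2\Big[\tfrac13f(a_j^*)\,\kappa_j(e_2)^2u_{j2}v_{j2}+o(1)\Big]$$
to $Q(\Delta_u\Delta_v)$. The vertical cone gives the same expression with the coordinates exchanged. Dividing by $n\delta^4=\delta^2\log^2n$ yields the factor $1/12$.

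**Step 6: the case $p>3$.** On the horizontal cone, put $z=(\delta^{1/p}\zeta_1,\delta\zeta_2)$. Every fixed $\zeta$ with $\zeta_1\ne0$ eventually corresponds to a point of this cone.

For the center $a_j^*+\delta u_j$, the variable $t$ of Step 1 tends to $p(\zeta_2-u_{j2})s^{\langle p-1\rangle}/|\zeta_1|^p$, and $(m,x_2)$ tends to $a_j^*+se_2$. The formula for $m$ gives
$$\delta^{-1/p}\Delta_u(y)\to J(\zeta_1,\zeta_2-u_{j2})-J(\zeta_1,\zeta_2),$$
where
$$J(\zeta):=|\zeta_1|\int f_j(a_j^*+se_2)\;\xi\Big(\frac{p\,\zeta_2\,s^{\langle p-1\rangle}}{|\zeta_1|^p}\Big)\,ds .$$
For any constant $M$, we have $\delta^{-1/p}E_{M\delta}(z)=E_M(\zeta)$. The function $E_M$ belongs to $L^2(\mathbb R^2)$, because integrating first in $\zeta_2$ gives
$$\int E_M^2\le C\int_0^\infty\big(r^{p-1}+M/r\big)^{-(p-3)/(p-1)}\frac{dr}r<\infty .$$
We may therefore use dominated convergence. Since $dz=\delta^{1+1/p}d\zeta$ and $n\delta^4=\delta^{1+3/p}$, this cone contributes
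$$f(a_j^*)\int\big[J(\zeta_1,\zeta_2-u_{j2})-J(\zeta)\big]\big[J(\zeta_1,\zeta_2-v_{j2})-J(\zeta)\big]\,d\zeta$$
to the limit of (10).

This is the covariance of a process in $u_{j2}$ that vanishes at zero and has stationary increments. Since $J(\lambda^{1/p}\zeta_1,\lambda\zeta_2)=\lambda^{1/p}J(\zeta)$ for $\lambda>0$, its increments have variance $\sigma_{j,2}^2|u_{j2}-v_{j2}|^{1+3/p}$, where
$$\sigma_{j,2}^2:=f(a_j^*)\int_{\mathbb R^2}\big[J(\zeta_1,\zeta_2-1)-J(\zeta_1,\zeta_2)\big]^2d\zeta .\tag{17}$$
The process is thus $\sigma_{j,2}$ times a fractional Brownian motion of index $(p+3)/(2p)$. The vertical cone gives $\sigma_{j,1}$, defined by exchanging the coordinates.

Finally, (12) gives $J(1,\zeta_2)/\zeta_2^\gamma\to\kappa_j(e_2)$ as $\zeta_2\to\infty$. If $\kappa_j(e_2)\ne0$, the function $J(1,\cdot)$ is not periodic. By continuity of $J$ we then have $\sigma_{j,2}>0$, as stated in Remark 3. ∎

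### 3.6 An Example

On the line with $\phi(t)=t$, each optimal center is a median of its cluster. One might suspect that optimality likewise forces $W\equiv0$ in Theorem 3. It does not.

**Proposition 1.** *For each dimension and norm in Theorem 3(ii)–(iii), there is a $C^\infty$ compactly supported density for which (P1)–(P3) hold with $k=1$, and $W\not\equiv0$.*

*Proof.* We work with finite measures $\mu$, since normalizing only rescales the criterion. If $\mu$ has density $g$, the criterion is
$$T(a,\mu)=\iint1\{\|z-z'\|\le\|z\|\}\,g(a+z)\,g(a+z')\,dz\,dz' .$$
It is smooth in $a$ when $g\in C_c^\infty$. It is continuous in $\mu$ for total variation, uniformly in $a$.

For the standard Gaussian measure $\mu_*$, we have $T(0,\mu_*)<1$, while $T(a,\mu_*)\to1$ as $a\to\infty$. So there are a closed ball $D$ and $\epsilon\in(0,1)$ such that, for every absolutely continuous $\mu$ within $\epsilon$ of $\mu_*$, all minimizers lie in the interior of $D$.

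*Asymmetry.* Multiply $\mu_*$ by a smooth, radially non-increasing cutoff that equals one on a large ball. Add a distant translate of a fixed smooth bump that has mass $\epsilon/4$ and is positive on $D$. Call the result $\mu_0$. We place the bump so that $W\not\equiv0$ whichever critical point $a\in D$ is the center.

- For $\ell_p$ in the plane, translate by $te_2$. Then $\kappa_1(e_2)\ge ct-C>0$ for all $a\in D$ once $t$ is large.
- For a polyhedral norm with $d\ge2$, fix $w\in F$. Choose $y_0\perp w$ so long that $\mu_*\{x:\|x-a\|\ge\|y_0\|/2\}<\epsilon/8$ for all $a\in D$, and let the cutoff equal one on $D+y_0$. Translate the bump far in a direction interior to $-C_w$. At $y=a+y_0$ we then have $q_{1,w}(y)\ge\epsilon/4$. We also have $q_{1,-w}(y)<\epsilon/8$, because the points it counts are equidistant from $a$ and $y$. By continuity, $\sigma_{1,w}>0$.
- For $d=1$, translate the bump far to the right. The coefficient (8) can vanish only if $a$ is the median of $\mu_0$, which is positive. At the median, differentiation gives
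$$\partial_aT(a,\mu_0)=\int_0^\infty\big[g(a-s)g(a-2s)-g(a+s)g(a+2s)\big]ds .$$
The distant bump does not contribute to this integral, and the rest of $g$ is symmetric and unimodal. So the integral is positive, and the median is not a critical point.

*Nondegeneracy.* Let $\|u\|=1$, and let $P$ be a smooth bump centered at $-tu$, with $t$ large. For $a\in D$, the derivative of $T(a,\mu_0+\lambda P)$ at $\lambda=0$ is
$$\Psi(a)=\int\mu_0\{x:\|x-y\|\le\|a-y\|\}\,dP(y).$$
The other term of the derivative vanishes because $P$ is far away. By convexity, $\|a-y\|$ grows at rate at least $1/2$ as $a$ moves in the direction $u$. Since $\mu_0$ has positive density near $D$, it follows that $\partial_u\Psi>0$ on $D$.

By compactness, finitely many bumps $P_i$ serve for all directions $u$. Let $\mu_\lambda:=\mu_0+\sum_i\lambda_iP_i$. For small positive $\lambda$, the map $a\mapsto\nabla_\lambda T(a,\mu_\lambda)$ is then an injective immersion of $D$.

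Because this map is an immersion, $(a,\lambda)\mapsto\nabla_aT(a,\mu_\lambda)$ is a submersion. By Sard's theorem, for almost every small $\lambda$ all critical points in $D$ are nondegenerate. Because the map is injective, the finitely many critical values have different gradients in $\lambda$, and a further small change of $\lambda$ makes them distinct.

The minimizer is now unique and nondegenerate. By compactness and continuity, the strict inequalities from the first part persist for small $\lambda$. ∎

## 4 Discussion

We have obtained the limit distributions of the three versions of $K$-medoids. We end with some consequences and with the cases that our results leave out.

### 4.1 When Is $K$-Medoids Equivalent to $K$-Means?

The equivalence proved by Arias-Castro and Jiang (2020) concerns optimal values. We can now say when it extends to the fluctuations of the centers. Let $\tilde A_n$ minimize $T_n$ over $\operatorname{supp}(Q)^k$, which is their restricted $K$-means problem. Let $A_n^\circ$ minimize the population criterion $T$ over tuples of sample points. Both are ordered so as to be closest to $A^*$.

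**Corollary 1.** *In each case of Theorems 1–3, let $\delta_n$ be the stated rate.*

- *If $n\delta_n^d\to\infty$, then $A_n-\tilde A_n=o_P(\delta_n)$.*
- *If $\delta_n=n^{-1/d}$, then $(A_n-\tilde A_n)/\delta_n$ converges in distribution to a limit that is almost surely nonzero.*
- *If the limit in the theorem is $U(0,\Pi)$, then $\mathbb P(A_n=A_n^\circ)\to1$.*

*Proof.* Steps 2 and 4 of the proof of Lemma 1 apply to $A_n$, $\tilde A_n$ and $A_n^\circ$ together. After rescaling, the joint limit is
$$\big(U(W,\mathcal C),\ U(W,\mathbb R^{dk}),\ U(0,\mathcal C)\big).$$
This gives the first claim. The second holds because $U(W,\mathbb R^{dk})$ is independent of $\Pi$, and so almost surely does not belong to it.

For the third claim, work in the almost sure representation. The rescaled $A_n$ and $A_n^\circ$ converge to the same point of $\Pi$. Eventually only one rescaled sample tuple lies near that point. ∎

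For example, take $k=1$, an $\ell_p$ norm, and $Q$ invariant under permutations and sign changes of the coordinates. Any of our criteria that satisfies (P1)–(P2) then has $a^*=0$ and a Hessian proportional to the identity. When $d\ge4$, the corresponding methods all return the same sample point with probability tending to one.

### 4.2 Can the Rates Be Improved?

No rule that returns sample points can improve on $n^{-1/d}$. The slow rates for triple comparisons belong to the population centers themselves, and persist even if the coordinates are observed.

**Proposition 2.** *In Theorem 3(ii) or (iii), suppose that $W\not\equiv0$. There are continuous densities $f_n$, with the same support as $f$ and converging uniformly to $f$, such that no estimator of the population centers has error $o_P(\delta_n)$ under both $f$ and $f_n$.*

*Proof.* We use Le Cam's two-point method. Choose $v$ with $\operatorname{Var}W(v)>0$. Take continuous functions $\tilde g_n$ with
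$$Q\tilde g_n=0,\qquad \sup|\tilde g_n|=o(\sqrt n),\qquad \operatorname{Var}_Q(\tilde g_n-g_{n,v})\to0 .$$
Let $f_n:=f\cdot(1-\lambda\tilde g_n/\sqrt n)$, and let $T^{(n)}$ be its population criterion.

The criterion is quadratic in the density, with linear term given by (6). The quadratic term of the perturbation is $O(1/n)=o(\delta_n^2)$. By (P2), condition (c) and (4),
$$\delta_n^{-2}\big[T^{(n)}(A^*+\delta_nu)-T^{(n)}(A^*)\big]\to\tfrac12u^\top Hu-\lambda\,\mathbb E[W(u)W(v)],$$
locally uniformly in $u$. The limit is continuous and vanishes at $0$. For a large fixed $\lambda$, it is negative at $v$. So for large $n$, every minimizer of $T^{(n)}$, in any order, is at distance at least $c\delta_n$ from $A^*$.

The $\chi^2$ divergence between the two laws of the sample is at most $(1+C\lambda^2/n)^n-1$, which is bounded. Their total variation distance therefore stays bounded away from one. An estimator with error $o_P(\delta_n)$ under both would yield a consistent test between them, which is impossible. ∎

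The densities $f_n$ need not be uniformly smooth, so this does not exclude faster estimators over smoother classes.

### 4.3 Confidence Intervals and Remaining Cases

Every limit $U$ above is symmetric, because $(W(-\,\cdot),-\Pi)$ has the same law as $(W,\Pi)$. The method of Kuchibhotla et al. (2024) therefore applies without knowledge of the rate. Split the sample into $m$ equal parts, compute the medoids of each part, and match their labels. For any $v$ with $\mathbb P(\langle v,U\rangle=0)=0$, the range of the $m$ estimates of $\langle v,A^*\rangle$ covers that value with probability tending to $1-2^{1-m}$.

We have not treated centers at which $f$ vanishes, such as centers on the boundary of the support. For triple comparisons with $d\le2$ and $W\equiv0$, Theorem 3 gives only $A_n-A^*=o_P(\delta_n)$. For norms not covered by Theorem 3, the bound (7) and Step 2 of the proof of Lemma 1 still give $A_n-A^*=O_P(n^{-1/3})$ when $d\le3$, but the limit distribution remains open.

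## References

Arcones, M. A. and E. Giné (1993). Limit theorems for $U$-processes. *The Annals of Probability 21*(3), 1494–1542.

Arias-Castro, E. and H. Jiang (2020). On the consistency of metric and non-metric $K$-medoids. arXiv:2010.09906.

Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics 16*, 31–41.

Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. *The Annals of Statistics 6*(1), 117–131.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Jaffe, A. Q. (2022). Asymptotic theory of geometric and adaptive $k$-means clustering. arXiv:2202.13423.

Kaufman, L. and P. Rousseeuw (1987). Clustering by means of medoids. In *Statistical Data Analysis Based on the $L_1$ Norm*, pp. 405–416.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *The Annals of Statistics 18*(1), 191–219.

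Kleindessner, M. and U. von Luxburg (2017). Lens depth function and $k$-relative neighborhood graph: versatile tools for ordinal data analysis. *Journal of Machine Learning Research 18*. arXiv:1602.07194.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024). The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B 86*(3), 586–622.

Newling, J. and F. Fleuret (2017). A sub-quadratic exact medoid algorithm. In *Artificial Intelligence and Statistics*. arXiv:1605.06950.

Pollard, D. (1981). Strong consistency of $K$-means clustering. *The Annals of Statistics 9*(1), 135–140.

Pollard, D. (1982). A central limit theorem for $k$-means clustering. *The Annals of Probability 10*(4), 919–926.

Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *The Annals of Mathematical Statistics 39*(1), 76–87.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica 61*(1), 123–137.

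Tang, R., M. Banerjee, and M. R. Kosorok (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *The Annals of Statistics 40*(1), 45–72.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
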